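\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Optimal Learning Curves of Node-perturbation Learning with Noisy Baseline: A Transition at Four Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In node-perturbation learning with a noisy baseline, a student learns from the difference between the squared errors of two perturbed outputs, and one of the perturbations is hidden. Hara, Katahira and Okada solved the dynamics of the standard rule for $M$ linear outputs. That rule leaves a residual error, and annealing its step size gives at best a $1/t$ decay. We determine the best asymptotic generalization error that any algorithm can obtain from the same signal, including the leading constant. It is of order $t^{-4/M}$ for $M\le3$, $1/(t\log t)$ for $M=4$, and $1/t$ for $M\ge5$. An explicit online rule is optimal for $M\ge4$. For $M\le3$ it needs $4/M$ times as many examples as the optimum, which is approached by replaying stored examples. The annealed standard rule is suboptimal for every $M$ and every ratio of the noise variances.
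\end{abstract}

\section{Introduction}
A network that receives only a scalar evaluation of its output cannot compute the gradient of its error. Node-perturbation (NP) learning \cite{williams} estimates the gradient by adding noise to the output and correlating the noise with the change in the evaluation. The reference value from which this change is measured is the baseline.

Werfel et al.\ \cite{werfel} obtained the learning curve of linear NP learning, and Hara et al.\ \cite{hara2011} described it by order parameters. Cho et al.\ \cite{cho} allowed the baseline to be noisy. Hara, Katahira and Okada \cite{hara2017} solved that model in the thermodynamic limit. They found exponential relaxation to a positive residual error, which for small step size is least when the two noises have equal variance. Later studies treat deep networks \cite{hiratani} and the stability of related zeroth-order methods \cite{song}. These works analyze particular update rules. As far as we know, the best error obtainable with a noisy baseline has not been determined.

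In this paper, we determine it in the model of \cite{hara2017}. The lower bounds allow unlimited memory and computation, and we give algorithms that match their constants. The answer changes form at four outputs, because the baseline is a chi-square variable whose density has a hard edge.

Several ingredients come from earlier work. The variational choice of an online rule is due to Kinouchi and Caticha \cite{kc}. Opper \cite{opper} and Van den Broeck and Reimann \cite{vr} found that online learning can match batch learning in smooth models, and the latter authors found a factor of two in the number of examples for discontinuous models. Our case $M=2$ is an instance of that factor. Fast rates caused by a hard edge, including the logarithmic borderline, are classical for a fixed number of parameters and additive noise \cite{woodroofe,ih,smith}. Barbier et al.\ \cite{barbier} determined the Bayes error of high-dimensional generalized linear models with independent observations. These results do not cover our problem, in which the dimension diverges and the law of each observation depends on the student's current weights.

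Section 2 defines the model and derives the order parameter equation. Section 3 gives the optimal learning curves and compares them with those of \cite{hara2017}. Section 4 concludes, and the longer proofs are in the appendices.

\section{Formulation}
In this section, we specify what a learner observes and reduce a family of online rules to one differential equation. We write $\av{\cdot}$ for expectation, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm. The variable $Z$ is standard normal, and $K$ denotes constants independent of the dimension and of time.

\subsection{Model}
The teacher $W^*$ and the initial student $W^{(0)}$ are independent $M\times N$ matrices with independent $\mathcal N(0,1/N)$ entries. At step $m$ we draw, independently,
\[
x\sim\mathcal N(0,I_N),\qquad \xi\sim\mathcal N(0,\sigma_\xi^2I_M),\qquad \zeta\sim\mathcal N(0,\sigma_\zeta^2I_M).
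\]
The number $M$ and the two variances are fixed, and $\gamma=\sigma_\zeta^2/\sigma_\xi^2>0$. Put
\[
V^{(m)}=W^*-W^{(m)},\quad e=V^{(m)}x,\quad E_\xi=\tfrac12|e-\xi|^2,\quad E_\zeta=\tfrac12|e-\zeta|^2 .
\]
The generalization error is $\frac12\|V^{(m)}\|^2$, and time is $t=m/N$. The limit $N\to\infty$ is always taken before $t\to\infty$.

The rule of \cite{cho,hara2017}, called double NP (DNP), is
\[
W^{(m+1)}=W^{(m)}-\frac{\eta}{N\sigma_\xi^2}(E_\xi-E_\zeta)\,\xi x^{\top}.
\]
The main result of \cite{hara2017} is the solution, for constant $\eta$, of
\begin{equation}\label{dnp}
\dot\varepsilon_g=-2\eta\varepsilon_g+\eta^2\bigl[(M(1+\gamma)+2)\varepsilon_g+\Lambda\bigr],\quad
\Lambda=\frac{M(M+2)[M(1-\gamma)^2+4]\sigma_\xi^2}{8}.
\end{equation}
For any schedule $\eta(t)$ the right side is at least $-\varepsilon_g^2/\Lambda$. Hence annealed DNP has $\varepsilon_g(t)\ge(1-o(1))\Lambda/t$.

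We allow any use of the quantities that DNP uses. Let $\mathcal F_m$ consist of an independent random seed and the triples $(x,\xi,E_\xi-E_\zeta)$ of the steps before $m$. A \emph{learner} chooses $W^{(m)}$ as a measurable function of $\mathcal F_m$, within some ball whose radius does not depend on $N$ or $m$. It may use the values of $\sigma_\xi$ and $\sigma_\zeta$. Its learning curve is
\[
\varepsilon_g(t)=\limsup_{N\to\infty}\tfrac12\av{\|V^{(\lfloor tN\rfloor)}\|^2},
\]
and it is \emph{consistent} if $\varepsilon_g(t)\to0$.

For the algorithms constructed below, the error converges in probability to a bounded function of $t$. Projecting the weights onto a large ball before they are used makes each of them a learner with that function as its learning curve.

\subsection{Theory}
From now on, weights and noises are measured in units of $\sigma_\zeta$, while $\varepsilon_g$ keeps its original units. Thus $\zeta\sim\mathcal N(0,I)$, $\xi\sim\mathcal N(0,I/\gamma)$, and the teacher's entries have variance $q_T/N$ with $q_T=\sigma_\zeta^{-2}$. We write
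\[
\varepsilon_g(t)=\tfrac M2\sigma_\zeta^2\,q(t),\qquad a=M/2 .
\]
Since $\xi$ is known, observing $E_\xi-E_\zeta$ is equivalent to observing
\begin{equation}\label{U}
U=\tfrac12|\xi|^2-(E_\xi-E_\zeta)=\tfrac12|\zeta|^2+e\cdot(\xi-\zeta)=\theta(e)+\tfrac12|\zeta-e|^2,
\end{equation}
where $\theta(e)=e\cdot\xi-\lambda$ and $\lambda=|e|^2/2$. The Poisson representation of the noncentral chi-square law gives, for fixed $e$ and $\xi$,
\begin{equation}\label{poisson}
U\overset{d}{=}\theta(e)+G+G'_P .
\end{equation}
Here $G$ has the gamma density $g_a(v)=v^{a-1}e^{-v}/\Gamma(a)$, $P$ is Poisson with mean $\lambda$, and $G'_P$ is a sum of $P$ unit exponentials, independent of $G$.

A \emph{modulated rule} has the form
\[
W^{(m+1)}=W^{(m)}+\tfrac1N\,\delta_{m/N}\,x^\top,\qquad \delta_t=F(t,|\xi|,U)\,\xi .
\]
Let $\av{\cdot}_q$ be the average with $e\sim\mathcal N(0,qI)$. We call the rule \emph{regular} if
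\begin{equation}\label{ode}
M\dot q=-2\av{\delta_t\cdot e}_q+\av{|\delta_t|^2}_q,\qquad q(0)=2q_T,
\end{equation}
has a positive $C^1$ solution on $[0,\infty)$ along which $\av{|\delta_t|^8}_q$ is locally bounded. DNP with a continuous schedule is regular, and Eq.~(\ref{ode}) then becomes Eq.~(\ref{dnp}). The next lemma is the usual self-averaging argument \cite{reents}, in a form that needs no smoothness of $F$.

\begin{lemma}\label{lem:ode}
For a regular rule, $C^{(m)}=V^{(m)}V^{(m)\top}$ satisfies $C^{(\lfloor tN\rfloor)}\to q(t)I$ in probability, uniformly on bounded time intervals.
\end{lemma}

\begin{proof}
With $\Psi=\delta\delta^\top-\delta e^\top-e\delta^\top$, one step gives
\[
C^{(m+1)}-C^{(m)}=N^{-1}\bigl[\Psi+(|x|^2/N-1)\delta\delta^\top\bigr].
\]
Given $W^*$ and the past, $e\sim\mathcal N(0,C^{(m)})$. Fix a time interval, and stop when $\Delta_m=\|C^{(m)}-q(m/N)I\|$ exceeds a small constant. Until then, the likelihood ratio $L$ of $\mathcal N(0,C^{(m)})$ to $\mathcal N(0,qI)$ satisfies $\av{(L-1)^2}_q\le K\Delta_m^2$.

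Rotational symmetry gives $\av{\Psi}_q=\dot qI$. By the Cauchy--Schwarz inequality, the conditional mean of $\Psi$ is $\dot qI+O(\Delta_m)$, and the conditional means of $\|\Psi\|^2$ and $|\delta|^4$ are bounded. The accumulated terms containing $|x|^2/N-1$ are therefore $O(N^{-1/2})$ in probability. By Doob's inequality, so is the maximum of the martingale part. Since $\Delta_0\to0$, Gronwall's inequality gives $\max_m\Delta_m\to0$, and stopping has vanishing probability.
\end{proof}

Following \cite{kc}, we minimize the right side of Eq.~(\ref{ode}). The minimizer is the posterior mean $\hat e_q=\av{e\mid\xi,U}_q$, which has the modulated form by symmetry. Conditioning on $\zeta$ in Eq.~(\ref{U}) gives
\begin{equation}\label{rule}
\hat e_q=\frac{\int\pi(\zeta)\,\dfrac{(U-|\zeta|^2/2)(\xi-\zeta)}{|\xi-\zeta|^2}\,d\zeta}{\int\pi(\zeta)\,d\zeta},\qquad
\pi(\zeta)=\frac{\exp\Bigl(-\frac{|\zeta|^2}2-\frac{(U-|\zeta|^2/2)^2}{2q|\xi-\zeta|^2}\Bigr)}{|\xi-\zeta|}.
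\end{equation}
The minimum is $-M\Phi(q)$, where $\Phi(q)=\av{|\hat e_q|^2}_q/M$.

To describe $\Phi$ at small $q$, define
\[
h(v)=\frac1{\Gamma(a)\sqrt{2\pi}}\int_0^\infty s^{a-1}e^{-(v-s)^2/2}\,ds,
\]
and, for $M\le3$,
\[
\kappa_M=\int_{-\infty}^{\infty}\frac{h'(v)^2}{h(v)}\,dv,\qquad
A=\frac{\kappa_M\av{|\xi|^a}}M=\frac{\kappa_M\Gamma(3M/4)}{M\Gamma(M/2)}\Bigl(\frac2\gamma\Bigr)^{M/4}.
\]

\begin{lemma}\label{lem:phi}
For $M\le3$ we have $0<\kappa_M<\infty$. As $q\to0$,
\[
\Phi(q)\sim\begin{cases}Aq^{1+M/4},&M\le3,\\ q^2\log(1/q)/(2\gamma),&M=4,\\ 2q^2/(\gamma(M-4)),&M\ge5.\end{cases}
\]
\end{lemma}

The proof is in Appendix \ref{app:phi}. Informally, a fraction $q^{M/4}$ of the examples has $|\zeta|^2\lesssim\sqrt q$, and each of these carries information of order one about $e$. A typical example carries information of order $q$. The rare examples dominate when $M<4$.

\section{Results}
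In this section, we give the best modulated rule and then the limit for all learners. Finally, we compare both with DNP. Put $t_M=M\Gamma(M/2)/(\kappa_M\Gamma(3M/4))$ and
\begin{equation}\label{opt}
\varepsilon_{\rm opt}(t)=\frac{M\gamma^2\sigma_\xi^2}{4}\times
\begin{cases}(t_M/t)^{4/M},&M\le3,\\ 4/(t\log t),&M=4,\\ (M-4)/t,&M\ge5.\end{cases}
\end{equation}
The corresponding values of $q$ are $(At)^{-4/M}$, $2\gamma/(t\log t)$ and $\gamma(a-2)/t$.

\begin{theorem}\label{thm:online}
Define $q_*(t)$ by $t=\int_{q_*(t)}^{2q_T}ds/\Phi(s)$. The rule $\delta_t=\hat e_{q_*(t)}$ is regular, and its generalization error converges in probability to $\varepsilon_*(t)=\frac M2\sigma_\zeta^2q_*(t)$. No regular modulated rule has a smaller limiting error at any time. As $t\to\infty$,
\[
\varepsilon_*(t)\sim\varepsilon_{\rm opt}\bigl(\min\{1,M/4\}\,t\bigr).
\]
\end{theorem}

\begin{proof}
Jensen's inequality gives $\Phi(q)\le q$. Also $\Phi(q)>0$, because $\av{U\,\xi\cdot\hat e_q}_q=\av{U\,\xi\cdot e}_q=qM/\gamma$. Next,
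\[
M(q-\Phi(q))=\min_\delta\av{|e-\delta(\xi,U)|^2}_q .
\]
Insert the minimizer for one value of $q$ at a nearby value, and use the likelihood ratio bound from Lemma \ref{lem:ode}. This shows that $\Phi$ is locally Lipschitz.

Hence $q_*$ is well defined, positive and $C^1$. It solves $\dot q_*=-\Phi(q_*)$ and tends to zero. Since $\av{|\hat e_q|^8}_q\le\av{|e|^8}_q$, the rule is regular and Lemma \ref{lem:ode} applies.

For any regular rule, Eq.~(\ref{ode}) reads $\dot q=-\Phi(q)+\av{|\delta_t-\hat e_q|^2}_q/M$. Thus $\int_{q(t)}^{2q_T}ds/\Phi(s)\le t$, which means $q(t)\ge q_*(t)$.

Finally, integrating the asymptotics of Lemma \ref{lem:phi} gives, in the three cases,
\[
t\sim\frac4{MAq_*^{M/4}},\qquad t\sim\frac{2\gamma}{q_*\log(1/q_*)},\qquad t\sim\frac{\gamma(a-2)}{q_*}.
\]
Inverting these relations proves the last claim.
\end{proof}

Our main result removes the restriction on the form of the rule.

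\begin{theorem}\label{thm:main}
For all $M\ge1$ and $\sigma_\xi,\sigma_\zeta>0$,
\begin{equation}\label{main}
\inf_{\rm learners}\ \limsup_{t\to\infty}\frac{\varepsilon_g(t)}{\varepsilon_{\rm opt}(t)}=1 .
\end{equation}
For $M\ge4$ the rule of Theorem \ref{thm:online} attains the infimum. For $M\le3$ it is approached by learners that make one pass over stored examples after every $N$ steps. Moreover, every consistent learner satisfies
\begin{equation}\label{pointwise}
\liminf_{t\to\infty}\frac{\varepsilon_g(t)}{\varepsilon_{\rm opt}(t)}\ge
\begin{cases}(e^{4/M}-1)^{-1},&M\le3,\\1,&M\ge4.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The upper limit in Eq.~(\ref{main}) is infinite for a learner that is not consistent. For consistent learners, Appendix \ref{app:lower} proves Eq.~(\ref{pointwise}) and the lower bound in Eq.~(\ref{main}). The upper bound follows from Theorem \ref{thm:online} for $M\ge4$ and from Appendix \ref{app:replay} for $M\le3$.
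\end{proof}

The two theorems give the exact cost of using a modulated rule. For $M=1,2,3$, the best such rule needs asymptotically $4$, $2$ and $4/3$ times as many examples as the optimum. For $M\ge4$, storing examples brings no asymptotic gain.

We now compare with DNP. The rule (\ref{rule}) has no residual error, and by Theorem \ref{thm:online} it is at least as good at every time as DNP with any continuous schedule. For $M=1,2,3,4$ it replaces the best DNP decay $\Lambda/t$ by the orders $t^{-4}$, $t^{-2}$, $t^{-4/3}$ and $1/(t\log t)$. For $M\ge5$ it improves the constant by the factor
\[
\frac{\Lambda/t}{\varepsilon_{\rm opt}(t)}=\frac{(M+2)[M(1-\gamma)^2+4]}{2\gamma^2(M-4)}\ \ge\ \frac{2M(M+2)}{M^2-16}\ >\ 2 .
\]
For fixed $\gamma\ne1$ this factor grows linearly in $M$.

The preference for $\gamma=1$ found in \cite{cho,hara2017} belongs to the DNP update, in which $|\zeta|^2$ cancels the known term $|\xi|^2$ on average. At fixed $\sigma_\xi$, the optimal error (\ref{opt}) is proportional to $\gamma^2$ for every $M$, so less baseline noise is always better.

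\section{Conclusions}
We determined the optimal asymptotic generalization error of linear NP learning with a noisy baseline, with its constant, for every number of outputs. The hard edge of the baseline distribution permits decay faster than $1/t$ exactly when $M\le4$. For $M\ge4$ the sharp lower bound for consistent learners holds at all large times. For $M\le3$ we proved the sharp constant for the upper limit, and the bound at all large times has a smaller constant.

\appendix

\section{Behavior of $\Phi$ at small error}\label{app:phi}
We first study the additive observation $G+rZ$, and then compare it with Eq.~(\ref{poisson}).

\paragraph{The function $h$.}
Let $h_0(v)=v^{a-1}/\Gamma(a)$ for $v>0$ and $h_0(v)=0$ otherwise, so that $h(v)=\av{h_0(v-Z)}$. Split $h_0$ into a compactly supported part and a smooth part vanishing near zero. Dominated convergence gives
\[
h^{(n)}(v)=h_0^{(n)}(v)+o(v^{a-1-n})\qquad(v\to+\infty,\ n=0,1,2).
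\]
Also $(\log h)'=-v+\av s$ and $(\log h)''=-1+\operatorname{Var}s$, where $s>0$ has density proportional to $s^{a-1}e^{vs-s^2/2}$. The moments of $s$ increase with $v$, and $h(v)\le Ke^{-v^2/2}$ for $v\le0$. It follows that
\begin{equation}\label{logh}
|(\log h)''(v)|\le K/(1+\max\{v,0\}^2).
\end{equation}
Furthermore, $h'^2/h$ has Gaussian decay at $-\infty$ and equals $((a-1)^2/\Gamma(a)+o(1))v^{a-3}$ at $+\infty$. In particular $0<\kappa_M<\infty$ for $a<2$.

\paragraph{The additive observation.}
Completing the square shows that $G+rZ$ has density
\begin{equation}\label{pr}
p_r(u)=e^{-u+r^2/2}\,r^{a-1}h(u/r-r).
\end{equation}
The score has mean zero, so the Fisher information $J(r^2)=\int p_r'^2/p_r$ is
\[
J(r^2)=r^{a-2}e^{-r^2/2}\int e^{-rv}\frac{h'(v)^2}{h(v)}\,dv-1 .
\]
The tails found above give, as $s\to0$,
\begin{equation}\label{J}
J(s)\sim\begin{cases}\kappa_Ms^{a/2-1},&a<2,\\ \frac12\log(1/s),&a=2,\\ 1/(a-2),&a>2.\end{cases}
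\end{equation}
Gaussian integration by parts gives $\av{Z\mid G+rZ}=-rp_r'/p_r$. Therefore
\begin{equation}\label{tweedie}
\|\av{Z\mid G+\sqrt sZ}\|_2^2=sJ(s)\le1 .
\end{equation}

\paragraph{Comparison with the actual observation.}
The density of $G+G'_P$ is $f_\lambda=\av{g_{a+P}}$, and $\partial_\lambda f_\lambda=\av{g_{a+P+1}-g_{a+P}}$. Direct integration gives $\int(g_{c+1}-g_c)^2/g_c=1/c$, and $\int g_c'^2/g_c=1/(c-2)$ for $c>2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{fisher}
\int\frac{(\partial_\lambda f_\lambda)^2}{f_\lambda}\le\frac1a,\qquad\text{and}\qquad\int\frac{f_\lambda'^2}{f_\lambda}\le\frac1{a-2}\quad\text{if }a>2 .
\end{equation}

Let $H(f,g)=\|\sqrt f-\sqrt g\|_2$ and $b=\min\{a,3/2\}$. The first bound gives $H(f_\lambda,g_a)\le K\lambda$. Since $|(\sqrt{g_b})'(v)|^2\le Kv^{b-3}$, splitting the integral at $v=\lambda$ gives $H(g_b(\cdot+\lambda),g_b)^2\le K\lambda^b$. The same holds for $g_a$, because convolution does not increase $H$.

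Write $e=\sqrt q\,z$ and $U_0=e\cdot\xi+G$. By these bounds, the joint laws of $(z,\xi,U)$ and $(z,\xi,U_0)$ are at distance $H\le Kq^{b/2}$ for small $q$.

Let $L=\log(1/q)$ and $\bar z=z1_{|z|\le L}$. The map $\psi\mapsto\int\bar z\psi^2dz/\|\psi\|_2$ on $L^2(dz)$ has derivative of norm at most $3L$, so it is $3L$-Lipschitz. Apply it to the square roots of the two joint densities at fixed $(\xi,u)$, and take the $L^2$ norm over $(\xi,u)$. We obtain
\[
\bigl|\,\|\av{z\mid\xi,U}\|_2-\|\av{z\mid\xi,U_0}\|_2\bigr|\le3LH+2\|z-\bar z\|_2=O(q^{b/2}\log(1/q)).
\]
The square of the first norm is $M\Phi(q)/q$. By Eq.~(\ref{tweedie}), the square of the second is $\av{q|\xi|^2J(q|\xi|^2)}$. By Eqs.~(\ref{J}) and (\ref{tweedie}) and dominated convergence, this is asymptotic in the three cases to
\[
MAq^{a/2},\qquad \frac{Mq}{2\gamma}\log\frac1q,\qquad\frac{Mq}{\gamma(a-2)}.
\]
The error is negligible because $b>\min\{a/2,1\}$. This proves Lemma \ref{lem:phi}.

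\section{Lower bounds for arbitrary learners}\label{app:lower}
Fix a consistent learner. All moments of $\|V^{(m)}\|$ are bounded uniformly in $N$ and $m$. Fatou's lemma therefore lets us bound time averages of $\av{\|V^{(m)}\|^2}$, and of its powers, by those of $Mq(t)$ as $N\to\infty$.

\subsection{Five or more outputs}
The van Trees inequality \cite{gill} states that, for a parameter in $\mathbb R^n$, the Bayes squared error is at least $n^2/(J_0+J_1)$. Here $J_0$ is the trace of the Fisher information of the prior, and $J_1$ is the mean trace for the data. It applies to a Gaussian prior and a bounded $C^1$ likelihood with square-integrable, centered score.

In our case $n=MN$ and $J_0=MN^2/q_T$. The density $p(u\mid e,\xi)=f_\lambda(u-\theta(e))$ is bounded and $C^1$ for $a>2$, with $\nabla_ep=-(\xi-e)f_\lambda'+e\,\partial_\lambda f_\lambda$. By Eq.~(\ref{fisher}),
\[
\int|\nabla_ep|^2/p\le(|\xi|+2|e|)^2/(a-2).
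\]
The scores of successive observations are martingale differences. Hence $J_1$ is at most the sum over steps of $\av{|x|^2(|\xi|+2|e|)^2}/(a-2)$. Now $\av{|x|^2|e|^2}=(N+2)\av{\|V^{(m)}\|^2}$ and $q(t)\to0$, so
\[
\limsup_N J_1/N^2\le(1+o(1))\frac{tM}{\gamma(a-2)}.
\]
Thus $q(t)\ge(1-o(1))\gamma(a-2)/t$, which is Eq.~(\ref{pointwise}).

\subsection{Information per example for $M\le4$}
Here we use mutual information $\mathrm I$ in place of Fisher information, in the spirit of \cite{haussler}. By de Bruijn's identity \cite{stam},
\[
\iota(s):=\mathrm I(Z;G+\sqrt sZ)=\tfrac12\int_0^sJ(s')\,ds' .
\]
Fisher information decreases under convolution, so $\iota$ is increasing, concave and subadditive. The same is true of $\bar\iota(s)=\av{\iota(s|\xi|^2)}$. By Eqs.~(\ref{J}) and (\ref{tweedie}), as $s\to0$,
\begin{equation}\label{iota}
\bar\iota(s)\sim2As^{M/4}\quad(M\le3),\qquad\bar\iota(s)\sim\gamma^{-1}s\log(1/s)\quad(M=4).
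\end{equation}
Moreover, for fixed $\rho\in(0,1]$,
\begin{equation}\label{small}
s=o(\bar\iota(s)),\qquad\limsup_{s\to0}\iota(\rho s)/\bar\iota(s)\le K\rho^{M/4}.
\end{equation}

For real $w$, let $\mathcal K_r(w)$ be the Kullback--Leibler divergence of $G+rw$ from $G+rZ$. Then $\mathcal K_r\ge0$ and $\av{\mathcal K_r(Z)}=\iota(r^2)$. By Eq.~(\ref{pr}),
\[
\mathcal K_r''(w)=-\av{(\log h)''(G/r+w-r)}.
\]
For $r\le1$, Eqs.~(\ref{logh}) and (\ref{J}) give
\[
|\mathcal K_r''(w)|\le K\Pr\{G\le2r(1+|w|)\}+K\av{(1+G^2/4r^2)^{-1}}\le K\iota(r^2)(1+w^2).
\]
The final bound also holds for $r>1$, since $\mathcal K_r''$ is bounded.

Each of $[-2,-1]$ and $[1,2]$ contains a point where $\mathcal K_r\le K\iota(r^2)$. So $|\mathcal K_r'|\le K\iota(r^2)$ somewhere in $[-2,2]$, and hence $|\mathcal K_r'(w)|\le K\iota(r^2)(1+|w|)^3$ everywhere. By H\"older's inequality, any random $w$ coupled with $Z$ satisfies
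\begin{equation}\label{stable}
\av{\mathcal K_r(w)}\le\iota(r^2)\bigl[1+K\|w-Z\|_4+K\|w-Z\|_4^4\bigr].
\end{equation}

\begin{lemma}\label{lem:info}
Let $m_1-m_0=O(N)$ and $0<\rho<1$. Let $\hat W$ be either $W^{(m_0)}$, or $W^*$ plus an independent matrix with independent $\mathcal N(0,s/N)$ entries, $s\le1$. Put $\tau_0=\|W^*-\hat W\|^2$ and $\bar s=\av{\tau_0}/M$. Then
\begin{multline*}
\mathrm I(W^*;\mathcal F_{m_1}\mid\mathcal F_{m_0},\hat W)\le o(N)+\sum_{m=m_0}^{m_1-1}\Bigl\{\bar\iota(\bar s)+K\iota(\rho\bar s)+K\bar s\\
+K_\rho\|\iota(\tau_0)\|_{4/3}\bigl(\av{\|V^{(m)}\|^2}+\bar s\bigr)^{1/8}\Bigr\},
\end{multline*}
where $K$ does not depend on $\rho$, and neither constant depends on $s$.
\end{lemma}

\begin{proof}
Let $C=(W^*-\hat W)(W^*-\hat W)^\top$. Round its entries to the nearest multiples of $1/N$ and add $(M/N)I$. The result $\tilde C$ has entropy $O(\log N)$ and satisfies $C\prec\tilde C\preceq C+(2M/N)I$. Put $\tau=\operatorname{tr}\tilde C$. By the chain rule, the information is at most
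\[
O(\log N)+\sum_m\mathrm I(W^*;U\mid\mathcal F_m,\hat W,\tilde C,x,\xi),
\]
where $x,\xi,U$ belong to step $m$. Each term is at most the mean divergence of the law (\ref{poisson}) from any reference law determined by the conditioning variables.

Write $e=\mu+v$, with $\mu=(\hat W-W^{(m)})x$ and $v=(W^*-\hat W)x$. The vector $\mu$ is determined by the conditioning variables. As reference we take the law of $\theta(\mu)+G+rZ+G'_{P'}$, where $P'$ is Poisson with mean $\lambda'$ and
\[
r^2=\xi^\top\tilde C\xi+\rho\tau,\qquad\lambda'=|\mu|^2/2+\tau .
\]
By data processing, the divergence is at most that of the two shifted gamma parts plus that of $P$ from $P'$. It is therefore at most
\[
\mathcal K_r(w)+\frac{(\lambda-\lambda')^2}{\lambda'},\qquad w=\frac{v\cdot\xi-v\cdot\mu-|v|^2/2}{r}.
\]

First average over $x$ alone. Since $\lambda-\lambda'=\mu\cdot v+|v|^2/2-\tau$, the second term is at most $K(|v|^2+|v|^4/\tau+\tau)$. Its mean is at most $K\tau$.

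For the first term, write $v\cdot\xi=r_0Z$ with $r_0^2=\xi^\top C\xi$. Put $\beta=\|V^{(m)}\|+\sqrt\tau$, so that $\|\hat W-W^{(m)}\|\le\beta$. Gaussian moment bounds and $r^2\ge\rho\tau$ give
\[
\|w-Z\|_4\le K(1-r_0/r)+K\beta/\sqrt\rho .
\]
By concavity,
\[
\iota(r^2)(1-r_0/r)\le\iota(r^2-r_0^2)\le\iota(\rho\tau)+\iota(2M|\xi|^2/N).
\]
By subadditivity and Jensen's inequality over the direction of $\xi$, the $\xi$-average of $\iota(r^2)$ is at most $\bar\iota(\tau/M)+\iota(\rho\tau)$. This in turn is at most $K\iota(\tau)$. Equation (\ref{stable}) now bounds the average of the divergence over $x$ and $\xi$ by
\[
\bar\iota(\tau/M)+K\iota(\rho\tau)+K\tau+K_\rho\,\iota(\tau)(\beta+\beta^4)+o(1).
\]

Finally average over the remaining variables. Use Jensen's inequality on the first two terms and H\"older's inequality on the fourth. All moments of $\beta$ are bounded, so $\|\beta+\beta^4\|_4\le K\av{\beta^2}^{1/8}$. Replacing $\tau=\tau_0+O(1/N)$ by $\tau_0$ costs $o(1)$ per step.
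\end{proof}

\subsection{The bound at all large times for $M\le4$}
Take $m_0=0$, $m_1=\lfloor tN\rfloor$ and the noisy copy $\hat W$ of the teacher. Put $q_N=\av{\|V^{(m_1)}\|^2}/M$. Given $\hat W$, the teacher's entries are independent Gaussians of variance $N^{-1}(1/q_T+1/s)^{-1}$.

The errors of $\hat W$ and $W^{(m_1)}$ are uncorrelated. Their best convex combination thus has mean squared error $N^{-1}(1/q_N+1/s)^{-1}$ per entry. Since the Gaussian law maximizes entropy at a given second moment,
\[
\frac1N\mathrm I(W^*;\mathcal F_{m_1}\mid\mathcal F_0,\hat W)\ge\frac M2\log\frac{1+s/q_N}{1+s/q_T}.
\]
In Lemma \ref{lem:info} we have $\bar s=s$ and $\|\iota(\tau_0)\|_{4/3}\to\iota(Ms)$. Let $N\to\infty$, then $t\to\infty$ with $s=s(t)\to0$, and then $\rho\to0$. Consistency and Eq.~(\ref{small}) yield
\[
\frac M2\log\frac{1+s/q(t)}{1+s/q_T}\le(1+o(1))\,t\,\bar\iota(s).
\]

For $M\le3$ choose $s=(At)^{-4/M}$. The right side tends to $2$, so $q(t)\ge(1-o(1))s/(e^{4/M}-1)$.

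For $M=4$ choose $s=1/(t\log^2t)$. The right side is asymptotic to $ts\log t/\gamma$ and tends to zero. Expanding the logarithm gives $q(t)\ge(1-o(1))2\gamma/(t\log t)$. This completes the proof of Eq.~(\ref{pointwise}).

\subsection{The sharp constant for $M\le3$}
Suppose that $q(t)\le ct^{-4/M}$ for all large $t$. Apply Lemma \ref{lem:info} with $m_0=kN$, $m_1=(k+1)N$ and $\hat W=W^{(kN)}$. We have $\iota(s)\le Ks^{M/4}$ for all $s$, and $M/3\le1$. Jensen's inequality therefore gives $\|\iota(\tau_0)\|_{4/3}\le K\bar s^{M/4}$. By Eqs.~(\ref{iota}) and (\ref{small}), and since $\rho$ is arbitrary,
\[
\limsup_N\frac1N\mathrm I(W^*;\mathcal F_{(k+1)N}\mid\mathcal F_{kN})\le\frac{2Ac^{M/4}+o(1)}k\qquad(k\to\infty).
\]
The left side is also finite for each $k\ge0$. Summing over $k<n$ and using the maximum entropy bound again, we obtain
\[
2\log n-K\le\frac M2\log\frac{q_T}{q(n)}\le\limsup_N\frac1N\mathrm I(W^*;\mathcal F_{nN})\le(2Ac^{M/4}+o(1))\log n .
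\]
Hence $c\ge A^{-4/M}$. This is the lower bound in Eq.~(\ref{main}).

\section{NP learning with replay}\label{app:replay}
Let $M\le3$ and $c>A^{-4/M}$. We construct a learner with $q(t)\sim ct^{-4/M}$. It is an approximate message passing algorithm of the type used for robust regression in \cite{dm}, run while the examples arrive.

\paragraph{State evolution.}
We use Theorem 1 of \cite{jm}, in the rectangular form of its Sec.~3.5. For dependence on earlier iterates and for deterministic coefficients, see \cite[Sec.~2.1]{wzf} and \cite[Sec.~6.7]{fvrs}. The case we need is the following.

Take a number of standard Gaussian inputs $x_m$ proportional to $N$, with independent, identically distributed Gaussian side variables $\omega_m$. Divide the indices into finitely many classes with limiting proportions. Let $f_m^k$ be smooth Lipschitz functions that depend on $m$ only through its class. Let $V_{k_0}$ be independent of the inputs and side variables, with $V_{k_0}V_{k_0}^\top\to q_{k_0}I$ in probability. By rotational invariance of the inputs, only this Gram matrix matters. Starting from $\delta_m^{k_0-1}=0$, iterate
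\begin{equation}\label{amp}
\begin{gathered}
b_m^k=V_kx_m+\delta_m^{k-1},\qquad\delta_m^k=f_m^k(b_m^{k_0},\dots,b_m^k,\omega_m),\\
V_{k+1}=\sum_{l=k_0}^kD_{kl}V_l-\frac1N\sum_m\delta_m^kx_m^\top .
\end{gathered}
\end{equation}
The coefficients are defined through centered, jointly Gaussian vectors $B^k\in\mathbb R^M$, independent of $\omega$. The vector $B^{k_0}\sim\mathcal N(0,q_{k_0}I)$ is independent of the later ones. With the functions evaluated at $(B,\omega)$,
\[
\av{B^{k+1}B^{l+1\,\top}}=\lim_N\frac1N\sum_m\av{f_m^kf_m^{l\,\top}},\qquad D_{kl}=\lim_N\frac1N\sum_m\av{\partial f_m^k/\partial B^l}.
\]
Then for each fixed $k$, in probability, $V_kV_k^\top\to\av{B^kB^{k\top}}$, and the empirical law of $(b_m^{k_0},\dots,b_m^k,\omega_m)$ in each class converges to that of $(B^{k_0},\dots,B^k,\omega)$.

The statement remains true if $f_m^k$ is a linear function of $\omega$ plus a bounded smooth function with polynomially bounded derivatives. To see this, cut off the bounded part smoothly at radius $R$. The covariances and coefficients converge as $R\to\infty$ by dominated convergence. The input matrix has operator norm $O(\sqrt N)$, and the bounded part is uniformly continuous on compact sets. Induction in Eq.~(\ref{amp}) therefore shows that $\|V_k-V_k^R\|^2$ and $N^{-1}\sum_m|b_m^k-b_m^{k,R}|^2$ vanish in probability as $N\to\infty$ and then $R\to\infty$.

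\paragraph{The algorithm.}
For $\chi\in C_c^\infty(0,\infty)$ and $\varphi\in C_c^\infty(\mathbb R)$, put
\begin{gather*}
\phi(\xi,u)=\chi(|\xi|)\,\varphi(u/|\xi|)\,\xi/|\xi|,\\
\alpha_1=\frac{\av{\chi(|\xi|)|\xi|^a}}M\int\varphi'h,\qquad\alpha_2=\frac{\av{\chi(|\xi|)^2|\xi|^a}}M\int\varphi^2h .
\end{gather*}
If $\chi\uparrow1$ and $\varphi\to-h'/h$ in $L^2(h\,dv)$, both $\alpha_1$ and $\alpha_2$ tend to $A$. We can thus fix $\chi$, $\varphi$ and $\rho\in(0,1)$ such that
\begin{equation}\label{slack}
(1-\rho)\,c^{M/4}\alpha_1^2/\alpha_2>1 .
\end{equation}

Set $q_k=ck^{-4/M}$ and choose a large $k_0$. Run the rule of Theorem \ref{thm:online} until $q_*=q_{k_0}$, and call the resulting weights $W_{k_0}$. Number the subsequent examples $m=1,2,\dots$. On example $m$, the student uses $W_\ell$ with $\ell=\ell(m)=\max\{k_0,\lceil m/N\rceil\}$.

After example $kN$, for $k\ge k_0$, the learner computes
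\[
U_m^k=U_m+\bigl[(W_\ell-W_k)x_m+\delta_m^{k-1}\bigr]\cdot\xi_m,\qquad
\delta_m^k=\eta_k\,\phi\bigl(\xi_m,U_m^k/\sqrt{q_k}\bigr)+\nu_kz_m^k
\]
for $\rho kN<m\le kN$, and sets $\delta_m^k=0$ for all other $m$. Here $\delta^{k_0-1}_m=0$, and the $z_m^k$ are fresh standard Gaussian vectors. The new weights are
\[
W_{k+1}=\sum_{l=k_0}^kD_{kl}W_l+\frac1N\sum_m\delta_m^kx_m^\top .
\]
We will choose the numbers $\eta_k$ and $\nu_k$ so that
\begin{equation}\label{target}
\sum_lD_{kl}=I,\qquad\av{B^{k+1}B^{k+1\,\top}}=q_{k+1}I .
\end{equation}

Put $V_k=W^*-W_k$ and $b_m^k=V_kx_m+\delta_m^{k-1}$. Since $\delta_m^{\ell-1}=0$, the vector $b_m^\ell$ is exactly the error $e$ made on example $m$. Equation (\ref{U}) gives
\[
U_m^k=\tfrac12|\zeta_m|^2+b_m^k\cdot\xi_m-b_m^\ell\cdot\zeta_m .
\]
Under Eq.~(\ref{target}), the algorithm up to any fixed time is therefore an instance of Eq.~(\ref{amp}), with $\omega_m$ collecting $\xi_m$, $\zeta_m$ and the $z_m^k$. By rotational symmetry in $\mathbb R^M$, all covariances and all $D_{kl}$ are multiples of $I$.

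\paragraph{Choice of the coefficients.}
Assume inductively that $B^l\sim\mathcal N(0,q_lI)$ for $k_0\le l\le k$. Put $s=q_k$. The examples in use have $\ell\ge\rho k$, so $q_\ell\le\rho^{-4/M}s$. Let $\tilde U=\frac12|\zeta|^2+B^k\cdot\xi-B^\ell\cdot\zeta$.

For a continuous, compactly supported function $F$, the substitution $\zeta=B^\ell+s^{1/4}y$ gives
\[
s^{-a/2}\av{F(\xi,\tilde U/\sqrt s)}=\Bigl\langle\int F\Bigl(\xi,\frac{|y|^2}2+\frac{B^k\cdot\xi}{\sqrt s}-\frac{|B^\ell|^2}{2\sqrt s}\Bigr)\frac{e^{-|B^\ell+s^{1/4}y|^2/2}}{(2\pi)^{M/2}}\,dy\Bigr\rangle .
\]
As $s\to0$, the inner integral converges uniformly for bounded $(B^k,B^\ell)/\sqrt s$, and it is bounded by a polynomial in this vector. The image of $(2\pi)^{-M/2}dy$ under $y\mapsto|y|^2/2$ has density $h_0$. Hence
\[
s^{-a/2}\av{F(\xi,\tilde U/\sqrt s)}\to\Bigl\langle\int F(\xi,u)\,|\xi|^{a-1}h(u/|\xi|)\,du\Bigr\rangle,
\]
uniformly in $\ell$ and in the correlation of $B^k$ with $B^\ell$. With an extra factor $|\zeta|$, the same substitution gives the limit zero.

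The sum over $l$ of the derivatives of $\phi(\xi,\tilde U/\sqrt s)$ with respect to $B^l$ is $s^{-1/2}\partial_u\phi\,(\xi-\zeta)^\top$. Taking $F=\xi\cdot\partial_u\phi$ and $F=|\phi|^2$, we obtain
\begin{align*}
\sum_lD_{kl}&=(1-\rho)k\,\eta_k\,s^{(a-1)/2}(\alpha_1+o(1))\,I,\\
\av{B^{k+1}B^{k+1\,\top}}&=(1-\rho)k\bigl[\eta_k^2s^{a/2}(\alpha_2+o(1))+\nu_k^2\bigr]I .
\end{align*}
The error terms vanish as $k\to\infty$, uniformly in $k_0\le k$.

Choose $\eta_k$ to make the first line equal to $I$. Since $ks^{a/2}=c^{M/4}$, the second line at $\nu_k=0$ is then
\[
q_k\,\frac{\alpha_2+o(1)}{(1-\rho)c^{M/4}\alpha_1^2}\,I .
\]
By Eq.~(\ref{slack}) and $q_{k+1}/q_k\to1$, this is less than $q_{k+1}I$ for every $k\ge k_0$, provided $k_0$ is large. A suitable $\nu_k$ gives equality, which establishes Eq.~(\ref{target}) and closes the induction.

State evolution now gives $V_kV_k^\top\to q_kI$ for every $k\ge k_0$. The initial phase only shifts time by a constant, so $q(t)\sim ct^{-4/M}$. Letting $c\downarrow A^{-4/M}$ completes the proof of Theorem \ref{thm:main}.

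\end{document}
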